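\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsmath, amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xstar}{x_\star}
\newcommand{\wstar}{w_\star}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Local Convergence of ADAM\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bock and Wei{\ss} showed that the ADAM optimizer in batch mode converges exponentially near a minimum with positive definite Hessian, provided the hyperparameters satisfy one inequality. We give a short, self-contained proof of this theorem for the full range of hyperparameters. It rests on an explicit norm in which the linear part of ADAM is a contraction, as one sees by completing a square in two ways. No eigenvalues of the iteration matrix, no spectral radius and no stability theorem are needed. One argument covers both placements of $\epsilon$, with or without bias correction, and it also yields the known optimal rate. We close with the corresponding statements for RMSProp, AdaGrad and AdaDelta.
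\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a neural network on a fixed data set means minimizing a loss $f(w)$ over the weights $w\in\R^n$. The ADAM optimizer \cite{KB} moves $w$ against a running average of the gradients, and divides the step by the root of a running average of their squares. In batch mode, where every step uses the full gradient, this is a deterministic dynamical system. It depends on time through the bias correction, and in its original form it involves a square root that is not differentiable at the limit value $0$.

Let $\wstar$ be a critical point of $f\in C^2$ whose Hessian is positive definite with largest eigenvalue $\mu_{\max}$. The main theorem of Bock and Wei{\ss} \cite[Corollaries III.4--III.6]{BW} states that ADAM converges locally and exponentially to $\wstar$ if
\begin{equation}
\label{eq:bound}
\frac{\alpha}{\epsilon}\,\mu_{\max}\,(1-\beta_1)<2(1+\beta_1).
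\end{equation}

This paper contributes a simpler proof. The known proofs locate the eigenvalues of a non-symmetric block matrix and then call on general theory to turn a spectral bound into a contraction. We write down a contracting norm and verify it by one identity.

Section \ref{sec:fixed} describes earlier work and the idea. Section \ref{sec:proof} contains the complete proof, and Section \ref{sec:other} treats the other optimizers considered in \cite{BW}. Section \ref{sec:conclusion} compares the argument with its predecessors.

\section{Fixed Point Analysis with an Explicit Norm}
\label{sec:fixed}

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\norm{\cdot}$ for the Euclidean norm and its operator norm. Products, quotients and roots of vectors are taken in each component, so that $\norm{yz}\le\norm y\norm z$. A scalar in the place of a vector stands for the constant vector. Throughout, $f\in C^2(\R^n,\R)$ has gradient $g=\nabla f$, the point $\wstar$ satisfies $g(\wstar)=0$, and $H=\nabla^2f(\wstar)$ has positive eigenvalues $\mu_1,\dots,\mu_n$, with extremes $\mu_{\min}$ and $\mu_{\max}$. The function $f$ need not be convex.

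\subsection{Related Work}
Algorithm \ref{alg:adam} shows ADAM. The versions studied in \cite{BW} differ only in the vector of step sizes, which is
\begin{equation}
\label{eq:steps}
a_t=\frac{\alpha\,c_t}{\sqrt{v_{t+1}+\epsilon^2}}
\quad\text{or}\quad
a_t=\frac{\alpha\,c_t}{\sqrt{v_{t+1}}+\epsilon}.
\end{equation}
Here $c_t=\sqrt{1-\beta_2^{t+1}}/(1-\beta_1^{t+1})$ with bias correction, and $c_t=1$ without it. The second form is that of Kingma and Ba \cite{KB}.

\begin{algorithm}
\caption{ADAM in batch mode}
\label{alg:adam}
\begin{algorithmic}[1]
\REQUIRE $\alpha,\epsilon>0$, $\beta_1,\beta_2\in[0,1)$, $w_0\in\R^n$
\STATE $m_0=0$, $v_0=0$
\FOR{$t=0,1,2,\dots$}
\STATE $m_{t+1}=\beta_1m_t+(1-\beta_1)g(w_t)$
\STATE $v_{t+1}=\beta_2v_t+(1-\beta_2)g(w_t)^2$
\STATE $w_{t+1}=w_t-a_t\,m_{t+1}$ with $a_t$ from \eqref{eq:steps}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Bock and Wei{\ss} \cite{BW19,BW} start with the first form and $c_t=1$. They compute the Jacobian and its eigenvalues, bound these by a case distinction, and apply the theorem on linearized stability. One perturbation theorem then adds the bias correction. A second one, built on a converse Lyapunov theorem, is used to move $\epsilon$ out of the root.

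The closest later work is by Dereich, Jentzen and Riekert \cite{DJR}, who prove that suitably tuned ADAM attains the local rate of Polyak's heavy ball method \cite{Polyak}. They regard ADAM as a momentum method whose step sizes converge, and we adopt this view; see also the analysis with a frozen second moment in \cite{Cohen}. Their linear analysis is spectral as well. It combines an eigenvalue computation with the existence of a norm adapted to the spectral radius, and convergence is established separately from the rate. Fong and Yang \cite{FY} use a step-dependent Lyapunov function to study ADAM on quadratics when \eqref{eq:bound} fails.

The quadratic form $E$ used below is of a classical type. Golub and Varga \cite{GV} relate two-step iterations to successive overrelaxation for a doubled linear system. The form $E$ is the energy of such a system, and the decrease of energy under overrelaxation underlies the Ostrowski--Reich theorem \cite{Ostrowski}. Without damping, $E$ is the invariant of the St\"ormer--Verlet scheme, which Orvieto \cite{Orvieto} applies to rescaled heavy ball iterates to obtain an $O(1/t^2)$ rate on quadratics. Other explicit Lyapunov functions for quadratics appear in \cite{MO}. The final passage from a linear contraction to local stability is the standard induction going back to Perron \cite{Perron}. Our part is to scale this energy so that it contracts in every step on the whole range \eqref{eq:bound}, and to let it replace the spectral analysis of ADAM. No result of the cited papers is used in our proofs.

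\subsection{Idea}
Near the minimum and for large $t$, the step sizes are close to $s=\alpha/\epsilon$. With $\wstar=0$, ADAM then resembles the recursion
\[
w_{t+1}=Bw_t-\beta_1w_{t-1}
\]
with the symmetric matrix
\begin{equation}
\label{eq:B}
B=(1+\beta_1)I-s(1-\beta_1)H.
\end{equation}
One step keeps the newer of two consecutive iterates and replaces the older one. We therefore use a quadratic form that is symmetric in its two arguments, and complete the square in the argument that is replaced. The step shrinks this square and leaves the rest of the form alone. Giving the older iterate a weight $\rho<1$ makes the rest shrink too.

\subsection{Preliminaries}
Consider an iteration $x_{t+1}=T(t,x_t)$ with $T:\N_0\times M\to M$, where $M$ is a subset of a Euclidean space. A point $\xstar\in M$ is \emph{locally exponentially stable} if there are $\delta,C>0$ and $q\in(0,1)$ such that
\[
\norm{x_t-\xstar}\le Cq^t\norm{x_0-\xstar}\quad\text{for all }t\in\N_0
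\]
whenever $x_0\in M$ and $\norm{x_0-\xstar}<\delta$. As all norms in finite dimension are equivalent, this may be checked in any norm.

We use two further facts of linear algebra. The root of a positive definite quadratic form is a norm, and the operator norm of a symmetric matrix is the largest modulus of its eigenvalues. The latter serves only to restate the hypothesis. Inequality \eqref{eq:bound} says that all numbers $s(1-\beta_1)\mu_i$ lie in $(0,2(1+\beta_1))$, that is,
\begin{equation}
\label{eq:normB}
\norm B<1+\beta_1 .
\end{equation}

\section{Convergence Proof}
\label{sec:proof}
The state of ADAM is $x=(m,v,w)$ in $M=\R^n\times[0,\infty)^n\times\R^n$, and we put $\xstar=(0,0,\wstar)$. After a translation we may assume $\wstar=0$. One step $T(t,x)=(m^+,v^+,w^+)$ reads
\begin{equation}
\label{eq:T}
\begin{aligned}
m^+&=\beta_1m+(1-\beta_1)g(w),\\
v^+&=\beta_2v+(1-\beta_2)g(w)^2,\\
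w^+&=w-a(t,x)\,m^+,
\end{aligned}
\end{equation}
where $a(t,x)$ is given by \eqref{eq:steps} with $v_{t+1}=v^+$. Both denominators in \eqref{eq:steps} are at least $\epsilon$ and tend to $\epsilon$ as $x\to0$, and $c_t\to1$. Hence, in all four versions,
\begin{equation}
\label{eq:a}
\begin{gathered}
a\text{ is bounded, and}\\
a(t,x)\to s\ \text{ as }(t,x)\to(\infty,0).
\end{gathered}
\end{equation}
Nothing else about $a$ will be used. We compare $T$ with the linear map $Lx=(\bar m,\beta_2v,\bar w)$, where
\[
\bar m=\beta_1m+(1-\beta_1)Hw,\qquad \bar w=w-s\bar m .
\]
By \eqref{eq:normB}, the three inequalities
\begin{equation}
\label{eq:rho}
\beta_1<\rho^2,\qquad \norm B<\rho+\beta_1/\rho,\qquad \beta_2<\rho
\end{equation}
hold for $\rho=1$, and therefore also for some $\rho\in(0,1)$.

\begin{theorem}
\label{th:contraction}
\textbf{An explicit contracting norm.}
Let $\rho\in(0,1)$ satisfy \eqref{eq:rho}. Put $\sigma=\beta_1/\rho$, $K=B/(\rho+\sigma)$, $u=\rho(w+sm)$ and
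\[
E(u,w)=\norm u^2-2\langle u,Kw\rangle+\norm w^2 .
\]
Then $N(x)=\sqrt{E(u,w)+\norm v^2}$ is a norm on $\R^{3n}$, and $N(Lx)\le\rho N(x)$ for all $x$.
\end{theorem}
\begin{proof}
By \eqref{eq:rho} we have $0\le\sigma<\rho$ and $\norm K<1$, so $P(y)=\norm y^2-\norm{Ky}^2$ is positive definite. Since $K$ is symmetric, we can complete the square in either argument:
\begin{equation}
\label{eq:squares}
\begin{aligned}
E(u,w)&=\norm{u-Kw}^2+P(w)\\
&=\norm{w-Ku}^2+P(u).
\end{aligned}
\end{equation}
Thus $E$ is positive definite. As $(m,w)\mapsto(u,w)$ is linear and invertible, $N$ is a norm.

Under $L$, the variable $u$ becomes $\bar u=\rho(\bar w+s\bar m)=\rho w$, and
\[
\bar w=Bw-\beta_1(w+sm)=(\rho+\sigma)Kw-\sigma u .
\]
Hence $\bar w-K\bar u=\sigma(Kw-u)$. The second line of \eqref{eq:squares} for $(\bar u,\bar w)$ and the first line for $(u,w)$ now give
\begin{equation}
\label{eq:key}
E(\bar u,\bar w)=\sigma^2\norm{u-Kw}^2+\rho^2P(w)\le\rho^2E(u,w).
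\end{equation}
It remains to add $\norm{\beta_2v}^2\le\rho^2\norm v^2$.
\end{proof}

The theorem of Bock and Wei{\ss} follows.

\begin{corollary}
\label{cor:main}
\textbf{Local convergence of ADAM.}
Let $f\in C^2(\R^n,\R)$ have a critical point $\wstar$ with positive definite Hessian, and let $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$ satisfy \eqref{eq:bound}. Then $\xstar=(0,0,\wstar)$ is locally exponentially stable for ADAM, for both forms in \eqref{eq:steps}, with or without bias correction. In particular, Algorithm \ref{alg:adam} converges exponentially for all $w_0$ sufficiently close to $\wstar$.
\end{corollary}
\begin{proof}
Take $\rho$ and $N$ as in Theorem \ref{th:contraction}, and any $q\in(\rho,1)$. With $e=(1-\beta_1)(g(w)-Hw)$, subtraction gives
\begin{equation}
\label{eq:rest}
T(t,x)-Lx=\big(e,\ (1-\beta_2)g(w)^2,\ (s-a)m^+-se\big).
\end{equation}
The vectors $e$, $g(w)^2$ and $m^+$ do not depend on $t$. Since $g(w)=Hw+o(\norm w)$, the first two are $o(N(x))$ and the third is $O(N(x))$ as $x\to0$. So for $x\in M$ near $0$ and all $t$,
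\[
N(T(t,x))\le\big(\rho+\eta(x)+C_1\norm{a(t,x)-s}\big)N(x),
\]
where $C_1$ is a constant and $\eta(x)\to0$ as $x\to0$. By \eqref{eq:a} there are $r>0$, $t_0\in\N_0$ and $Q\ge1$ such that, for $N(x)\le r$, the bracket is at most $q$ if $t\ge t_0$, and at most $Q$ if $t<t_0$.

Let $N(x_0)\le rQ^{-t_0}$. By induction, $N(x_t)\le Q^tN(x_0)\le r$ for $t\le t_0$. From then on every step multiplies $N(x_t)$ by at most $q$, so $N(x_t)\le r$ persists. Therefore
\[
N(x_t)\le(Q/q)^{t_0}q^tN(x_0)\quad\text{for all }t\in\N_0.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The remaining material consists of remarks and additions.

\subsection{Formulations of ADAM}
The original form $\sqrt v+\epsilon$ needed no separate treatment. In \eqref{eq:rest} the error $s-a$ is multiplied by $m^+$, which is already of first order, so continuity of the denominator suffices. In \cite[Corollary III.5]{BW} this form is treated for strictly convex $f$. The disturbance is bounded there with the constant $\alpha/\epsilon$, while the perturbation theorem applied to it requires a sufficiently small constant. Corollary \ref{cor:main} needs neither convexity nor this smallness.

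Two other conventions are covered by the same proof. The pseudocode in \cite{KB} corrects the bias before adding $\epsilon$. This replaces $\epsilon$ by $\epsilon\sqrt{1-\beta_2^{t+1}}$ in the second form of \eqref{eq:steps}. For the first form, one may enlarge $M$ to $v>-\epsilon^2$, which makes it a full neighbourhood of $\xstar$; then $v^+\ge-\beta_2\epsilon^2$. In both cases the denominator is at least $\epsilon\sqrt{1-\beta_2}$, and \eqref{eq:a} still holds.

\subsection{Rate of Convergence}
Choosing $\rho$ as small as possible gives an explicit rate. Put $b=\norm B$ and
\[
\rho_\star=\begin{cases}
\sqrt{\beta_1}&\text{if }b\le2\sqrt{\beta_1},\\[2pt]
\tfrac12\big(b+\sqrt{b^2-4\beta_1}\big)&\text{otherwise.}
\end{cases}
\]
\begin{corollary}
\label{cor:rate}
Under the assumptions of Corollary \ref{cor:main} we have $\rho_\star<1$, and the stability estimate holds for every $q$ with $\max\{\rho_\star,\beta_2\}<q<1$. Moreover, every solution that converges to $\xstar$ satisfies $\norm{m_t}+\norm{w_t-\wstar}=O(q^t)$ for every $q\in(\rho_\star,1)$, whatever the value of $\beta_2$.
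\end{corollary}
The proof is in the appendix. The number $\max\{\rho_\star,\beta_2\}$ is the largest modulus of the eigenvalues listed in \cite[Theorem III.2]{BW}, so the explicit norm loses nothing against the spectral method.

For example, let $\kappa=\mu_{\max}/\mu_{\min}$ and choose
\[
\sqrt{\beta_1}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\frac\alpha\epsilon=\frac1{\sqrt{\mu_{\min}\mu_{\max}}}.
\]
The numbers $s(1-\beta_1)\mu_i$ then range from $(1-\sqrt{\beta_1})^2$ to $(1+\sqrt{\beta_1})^2$. Hence $b=2\sqrt{\beta_1}<1+\beta_1$ and $\rho_\star=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This is the accelerated rate of \cite[Theorem 1.2(iv)]{DJR}.

\section{Extension to other optimizers}
\label{sec:other}
The other methods in \cite[Section IV]{BW} do not average the gradient itself, and for them the Euclidean norm is enough. We again take $\wstar=0$, and collect all accumulators in a vector $y\ge0$.

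\begin{theorem}
\label{th:other}
Let $\beta\in[0,1]$ and consider the iteration
\[
y^+=\beta y+h(y,w),\qquad w^+=w-a(y,w)\,g(w)
\]
with $h\ge0$. Assume that $h=O(\norm w^2)$ and $a\to s$ as $(y,w)\to0$, where $s$ is a scalar with $0<s\mu_{\max}<2$. Then $w_t\to0$ exponentially for all small $(y_0,w_0)$. If $\beta<1$, the origin is locally exponentially stable.
\end{theorem}
\begin{proof}
Choose $p,q$ with $\norm{I-sH}<p<q<1$. We have
\[
w^+=(I-sH)w-s(g(w)-Hw)+(s-a)g(w).
\]
So there is $r>0$ such that $\norm y+\norm w\le r$ implies
\[
\norm{w^+}\le p\norm w,\qquad\norm{y^+}\le\beta\norm y+(q-p)\norm w .
\]
On this set, one step multiplies $\norm y+\norm w$ by at most $\max\{\beta,q\}\le1$. The set is therefore invariant, and both claims follow by induction.
\end{proof}

Gradient descent is the case $a=\alpha$ with no accumulator. The other cases are as follows, and Table \ref{tab:bounds} lists the resulting bounds.

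\subsection*{RMSProp}
Here $y=v$, $\beta<1$, $h=(1-\beta)g(w)^2$ and $a=\alpha/\sqrt{v^++\epsilon^2}$. Thus $s=\alpha/\epsilon$.

\subsection*{AdaGrad}
The step size is that of RMSProp, but $\beta=1$ and $h=g(w)^2$. The method of \cite{BW} gives no statement in this case. Theorem \ref{th:other} gives exponential convergence of the weights, although $v_t$ does not in general tend to $0$. Linear convergence of AdaGrad under a Polyak--{\L}ojasiewicz inequality is known from \cite{CB}.

\subsection*{AdaDelta}
Here $y=(v,z)$ and $\beta<1$. The accumulator $v$ is that of RMSProp, and with $\theta=(z+\epsilon^2)/(v^++\epsilon^2)$ we have
\[
z^+=\beta z+(1-\beta)\,\theta\,g(w)^2,\qquad a=\alpha\sqrt\theta .
\]
Since $\theta\to1$ at the origin, the theorem applies with $s=\alpha$.

\begin{table}[ht]
\centering
\caption{Sufficient conditions for local exponential convergence of the weights}
\label{tab:bounds}
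\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Algorithm & Condition\\
\hline\hline
Gradient descent, AdaDelta & $\alpha\mu_{\max}<2$\\
\hline
RMSProp, AdaGrad & $\alpha\mu_{\max}<2\epsilon$\\
\hline
ADAM, all versions & $\alpha\mu_{\max}(1-\beta_1)<2\epsilon(1+\beta_1)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}
\label{sec:conclusion}
Local convergence of ADAM under \eqref{eq:bound} follows from the identity in \eqref{eq:key}, the remainder \eqref{eq:rest} and one induction. Even in its shortest form, a spectral proof has to reduce the iteration matrix to $2\times2$ blocks, compute their characteristic polynomials, place the roots in the unit disc, and then obtain a contracting norm from a normal form or from Gelfand's formula. The identity replaces all four steps. Because only \eqref{eq:a} is asked of the step sizes, the two perturbation theorems and the converse Lyapunov theorem of \cite{BW} are not needed either.

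Of the smoothness of $f$, the proof uses only the expansion $g(w)=H(w-\wstar)+o(\norm{w-\wstar})$ with a symmetric $H$. Like the theorem it proves, it is local and confined to batch mode. The gradient of a mini-batch need not vanish at $\wstar$, and then $\xstar$ is no longer a fixed point.

\appendices
\section{Proof of the Rate}
\begin{proof}[Proof of Corollary \ref{cor:rate}]
The function $\rho\mapsto\rho+\beta_1/\rho$ is strictly increasing for $\rho>\sqrt{\beta_1}$, with infimum $2\sqrt{\beta_1}$. So for positive $\rho$, the first two inequalities in \eqref{eq:rho} hold exactly when $\rho>\rho_\star$. They hold for $\rho=1$, whence $\rho_\star<1$. The proof of Corollary \ref{cor:main} allows every $q\in(\rho,1)$ for every $\rho\in(0,1)$ satisfying \eqref{eq:rho}, which gives the statement on stability.

Now let $\rho_\star<\rho<q<1$ and $x_t\to0$. The condition $\beta_2<\rho$ was not used for \eqref{eq:squares} or \eqref{eq:key}. Hence $N_0(m,w)=\sqrt{E(u,w)}$ is a norm on $\R^{2n}$ with $N_0(\bar m,\bar w)\le\rho N_0(m,w)$. Along the solution we have $w_t\to0$ and $a(t,x_t)\to s$, so the first and third entries of \eqref{eq:rest} are $o(N_0(m_t,w_t))$. Therefore $N_0(m_{t+1},w_{t+1})\le qN_0(m_t,w_t)$ for all large $t$.
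\end{proof}

\end{document}
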